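\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\from}{\leftarrow}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\skel}{skel}

\title{Membership Testing in Markov Equivalence Classes\\without Meek's Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A proposed causal model can be checked against observational data by conditional independence tests. Zhang, Shiragur and Uhler showed that deciding whether a hidden causal graph on $n$ nodes lies in a given Markov equivalence class takes at least $\exp(\Omega(s))$ and at most $\exp(O(s)+O(\log n))$ tests, where $s$ is the size of the largest undirected clique of the essential graph. Their upper bound rests on Chickering's proof of Meek's conjecture, and their lower bound on an extremal analysis of active paths.

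We give short elementary proofs of both bounds, for every equivalence class. For the upper bound, we use at most $n^3 2^{s-1}$ tests, all of one type, and show that if they pass, then the given graph can be reoriented into the hidden one node by node. The lower bound comes from three local substitutions in a walk. The only structural theorem we use without proof is the description of Markov equivalence by skeletons and v-structures.
\end{abstract}

\section{INTRODUCTION}

Causal relationships are commonly modeled by directed acyclic graphs (DAGs). The conditional independence (CI) relations in observational data determine such a graph up to its Markov equivalence class (MEC) \citep{verma1990}. When a candidate MEC is already at hand, one may wish to test it instead of learning a class from scratch. \citet{zhang2024} introduced this problem and determined its query complexity: $\exp(\Omega(s))$ CI tests are necessary and $\exp(O(s)+O(\log n))$ are sufficient. Here $n$ is the number of nodes and $s$ is the size of the largest undirected clique in the essential graph of the candidate.

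The hard case for a tester is a hidden graph that has all the independences of the candidate and some more. To locate an additional independence, \citet{zhang2024} invoke the conjecture of \citet{meek1997}, proved by \citet{chickering2002}. It says that any two DAGs with nested independence models are joined by a monotone sequence of edge deletions and covered edge reversals. This theorem carries most of the weight of their upper bound, which leads to our question:
\begin{center}
\emph{Can membership in an MEC be certified by a direct argument about skeletons and v-structures?}
\end{center}
We show that it can. Our tests condition on a node together with its parents. Such a test can rule out both an edge and a common child, and this is what is needed to make a sink of the hidden graph a sink of the candidate. An induction over the nodes then finishes the proof. We also shorten the proof of the lower bound, by working with walks in place of paths.

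The bounds themselves are known, and our contribution is the proofs. Besides Meek's conjecture, they dispense with the Meek orientation rules, the theory of chordal graphs, and the equivalence of the local and global Markov properties, all of which enter the original argument.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes notation and recalls two known lemmas, which we reprove in Appendix~\ref{app}. Section~\ref{sec:result} states the theorems and defines our tests. The lower bound is proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. Section~\ref{sec:discuss} comments on the scope of the argument.

\subsection{Related Works}

The closest work is \citet{zhang2024}. We keep their idea of conditioning on the directed parents of a node together with an undirected clique. We also keep their lower bound strategy of ordering a clique and deleting one of its edges. Building on that strategy, \citet{mones2026} obtained the explicit lower bound $2^s-s-1$, which is the form we prove. They also showed how to learn an MEC with $n^{O(s)}$ tests. That guarantee is for a harder task and does not give the bound $2^{O(s)}n^{O(1)}$ for testing.

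Induction on sinks is a classical device. It appears in \citet{dor1992}, in \citet{chickering2002}, and in the recursive learning algorithm of \citet{mokhtarian2020}. Our induction is nearest to that of \citet[Lemma~4.2]{kocka2001}, who turn the edges at a sink inward in order to connect two DAGs that are already known to be equivalent. What we add is that a fixed list of at most $n^32^{s-1}$ tests justifies every step of the induction, although neither the skeleton nor the order of the hidden graph is known. The conclusions of Lemma~\ref{lm:family} are familiar necessary conditions for inclusion of DAG models. Parts (a) and (b) appear in \citet[Section~5]{kocka2001}, and part (c) can be read as monotonicity of the characteristic imsets of \citet{hemmecke2012}. Our rerouting of walks in Lemma~\ref{lm:reroute} resembles the path modifications used to show that covered edge reversals preserve d-separation \citep[Lemma~4.1]{kocka2001}.

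\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Graph Definitions}

All graphs are simple and have node set $[n]=\{1,\dots,n\}$. For a DAG $\cD$, we write $\pa_\cD(v)$ for the parents of $v$, $\fa_\cD(v)=\pa_\cD(v)\cup\{v\}$ for its \emph{family}, and $\an_\cD(v)$ for its ancestors. Every node counts as its own ancestor and descendant. A set is \emph{ancestral} if it contains the parents of each of its members. Forgetting all directions gives the \emph{skeleton} $\skel(\cD)$. A \emph{v-structure} is a pair of edges $a\to c\from b$ with $a,b$ distinct and non-adjacent.

A \emph{walk} is a sequence of nodes, with repetitions allowed, in which consecutive nodes are adjacent. A \emph{path} is a walk without repetitions. An occurrence of a node $c$ on a walk is a \emph{collider} if it has the form $\cdot\to c\from\cdot$. All other occurrences, including the two ends, are \emph{non-colliders}.

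\subsection{D-Separation and Conditional Independence}

Let $A,B,C\subseteq[n]$ be disjoint. A path is \emph{active} given $C$ if its non-colliders lie outside $C$ and each of its colliders has a descendant in $C$. If $\cD$ has no active path from $A$ to $B$, then $C$ \emph{d-separates} $A$ and $B$, and we write $A\ci B\mid_\cD C$. Let $I_\cD(A,B\mid C)\in\{0,1\}$ be the indicator of this relation. Two nodes that are adjacent, or that have a common child in $C$, are never d-separated by $C$.

Call a walk \emph{open} given $C$ if its colliders lie in $C$ and its non-colliders lie outside $C$. The following reformulation is standard \citep{shachter1998,studeny1998}.

\begin{lemma}\label{lm:walk}
A DAG has an active path from $A$ to $B$ given $C$ if and only if it has an open walk from $A$ to $B$ given $C$.
\end{lemma}

Suppose that $u\notin C$, and that all of $C\cup\{u\}$ precedes $v$ in a topological order of $\cD$. Then
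\begin{equation}\label{eq:local}
\pa_\cD(v)\subseteq C\quad\Longrightarrow\quad u\ci v\mid_\cD C.
\end{equation}
Indeed, an open walk from $v$ cannot begin with a step to a parent, which would be a non-collider in $C$. If it begins with a step to a child, then it must keep moving forward, since no later node is in $C$. So it never reaches $u$.

\paragraph{Independence Query Oracles}
As in \citet{zhang2024}, the data are assumed Markov and faithful to a hidden DAG $\cH$, and CI tests are exact. A \emph{CI test} is therefore a query that names disjoint sets $A,B,C$ and returns $I_\cH(A,B\mid C)$.

\subsection{Markov Equivalence Classes}

The MEC $[\cG]$ consists of the DAGs with the same d-separations as $\cG$. We use the theorem of \citet{verma1990} throughout: \emph{$\cD\in[\cG]$ if and only if $\cD$ and $\cG$ have the same skeleton and the same v-structures.}

The \emph{essential graph} $\cE(\cG)$ is obtained from $\cG$ by making an edge undirected whenever some member of $[\cG]$ reverses it. Let $s$ be the largest size of an \emph{undirected clique}, that is, a set of nodes joined pairwise by undirected edges of $\cE(\cG)$. We fix the representative $\cG$ and split the family of each node $z$ into two parts:
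\[
P_z=\{p: p\to z\text{ in }\cE(\cG)\},\qquad S_z=\fa_\cG(z)\setminus P_z.
\]
Thus $z\in S_z$, and $P_z\subseteq\pa_\cD(z)$ for every $\cD\in[\cG]$.

\begin{lemma}\label{lm:block}
For every node $z$, the set $S_z$ is a clique, and there is $\cD\in[\cG]$ such that
\begin{enumerate}
\item[(a)] $\pa_\cD(x)\setminus S_z=P_z$ for all $x\in S_z$;
\item[(b)] reorienting the edges of $\cD$ inside $S_z$ along any linear order gives a member of $[\cG]$.
\end{enumerate}
Moreover, $s=\max_z|S_z|$.
\end{lemma}

This is a form of the known fact that an undirected clique can be placed first in its chain component, in any order \citep{andersson1997,wienobst2021}. \citet{zhang2024} take that fact as background, and Appendix~\ref{app} gives a direct proof.

\section{MAIN RESULTS}\label{sec:result}

\paragraph{Testing Problem}
The input is an MEC, presented by a member $\cG$ and its essential graph.\footnote{Each can be computed from the other in polynomial time \citep{dor1992,chickering1995}. The algorithm of \citet{zhang2024} also uses both.} The task is to decide by CI tests whether the hidden DAG $\cH$ belongs to $[\cG]$.

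\medskip
The two theorems below are Theorems~1 and~2 of \citet{zhang2024}, with explicit constants.

\begin{theorem}\label{thm:lower}
Fix any MEC $[\cG]$. Every deterministic algorithm for the testing problem makes at least $2^s-s-1$ CI tests when $\cH=\cG$. More generally, a randomized algorithm that errs with probability at most $\delta<1/2$ on each hidden DAG makes at least $(1-2\delta)(2^s-s-1)$ CI tests in expectation when $\cH=\cG$.
\end{theorem}

The algorithm may be adaptive and may query arbitrary sets. Since $2^s-s-1\geq 2^{s-2}$ for $s\geq2$, the bound is $\exp(\Omega(s))$.

\begin{theorem}\label{thm:upper}
A deterministic algorithm solves the testing problem for all $[\cG]$ and $\cH$ with at most $n^32^{s-1}=\exp(O(s)+O(\log n))$ CI tests. It spends time polynomial in $n$ per test.
\end{theorem}

\subsection{Overview of Techniques}

\paragraph{Lower Bound}
We order a largest undirected clique so that it begins with a set $K$, and delete the edge between the next two nodes. Deleting an edge can deactivate a path that does not use it, by cutting a collider off from its descendants. Controlling this effect is the longest step in \citet{zhang2024}. Openness of a walk depends only on the edges of the walk itself, so the issue does not arise. We only have to route walks around the deleted edge, and this succeeds unless the conditioning set meets the clique in exactly $K$.

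\paragraph{Upper Bound}
Let $v$ be a sink of $\cH$. Any conditioning set that contains the parents of $v$ separates $v$ from the remaining nodes. So the tester does not need to find the family of $v$, and a superset will do. We show that a family of $\cG$ supplies such a superset. The corresponding tests imply that $v$ has the same neighbors in $\cG$ as in $\cH$, and that no edge out of $v$ lies in a v-structure of $\cG$. We then point all edges at $v$ inward, check that we are still in $[\cG]$, and continue with the remaining nodes.

\subsection{Family CI Tests}

\begin{definition}[Family CI Test]\label{def:test}
A \emph{family test} is specified by a node $z$, a set $F$ with $P_z\subseteq F\subseteq\fa_\cG(z)$, and two distinct nodes $u,v\in[n]$. The hidden DAG \emph{passes} the test if
\[
I_\cH\big(u,v\mid F\setminus\{u,v\}\big)=I_\cG\big(u,v\mid F\setminus\{u,v\}\big).
\]
\end{definition}

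\section{LOWER BOUND}\label{sec:lower}

Apply Lemma~\ref{lm:block} to a node $z$ with $|S_z|=s$, and write $S=S_z$. For each $K\subseteq S$ with $|K|\leq s-2$, choose distinct $i,j\in S\setminus K$ and let $L=S\setminus(K\cup\{i,j\})$. Ordering $S$ as $K,i,j,L$ gives a DAG $\cG_K\in[\cG]$ in which
\[
\pa_{\cG_K}(i)=P_z\cup K,\qquad \pa_{\cG_K}(j)=P_z\cup K\cup\{i\},
\]
and every node of $L$ is a child of both $i$ and $j$. Let $\cH_K$ be $\cG_K$ with the edge $i\to j$ deleted. Its skeleton differs from that of $\cG$, so $\cH_K\notin[\cG]$.

\begin{lemma}\label{lm:reroute}
If $I_{\cH_K}(A,B\mid C)\neq I_\cG(A,B\mid C)$, then $C\cap S=K$.
\end{lemma}

\begin{proof}
Every open walk in $\cH_K$ is open in $\cG_K$. By Lemma~\ref{lm:walk}, the hypothesis therefore means that $\cG_K$ has an open walk between $A$ and $B$, and that every such walk uses the edge $i\to j$. Take one that uses it the fewest times, and fix one use. There $i$ is a non-collider, so $i\notin C$. Exchanging $i$ and $j$ in the order of $S$ gives another member of $[\cG]$ and the same $\cH_K$, so by symmetry $j\notin C$.

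If $C\cap S\neq K$, then one of the following substitutions applies at the fixed use.
\begin{enumerate}
\item There is $c\in L\cap C$. Replace $i\to j$ by $i\to c\from j$.
\item The use is part of a segment $q\to i\to j$. Replace this segment by the edge $q\to j$, which exists because $\pa_{\cG_K}(i)\subseteq\pa_{\cG_K}(j)$.
\item The use is not part of such a segment, and there is $k\in K\setminus C$. Replace $i\to j$ by $i\from k\to j$.
\end{enumerate}
In each case, every retained occurrence of a node keeps its status as a collider or non-collider. For $j$ in the first case, this holds because $j\notin C$, so it was already a non-collider. The inserted collider $c$ is in $C$, and the inserted non-collider $k$ is not. The new walk is thus open and uses $i\to j$ fewer times, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Run the algorithm on the hidden DAG $\cG$, and let $E_K$ be the event that it makes a query with $C\cap S=K$. Outside $E_K$, Lemma~\ref{lm:reroute} shows that the run on $\cH_K$ with the same random bits is identical. Hence
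\[
1-\delta\leq\Pr[\cG\text{ is accepted}]\leq\Pr[E_K]+\Pr[\cH_K\text{ is accepted}]\leq\Pr[E_K]+\delta.
\]
There are $2^s-s-1$ sets $K$, and each query serves at most one of them. The expected number of queries is therefore at least $\sum_K\Pr[E_K]\geq(1-2\delta)(2^s-s-1)$. For a deterministic algorithm, take $\delta=0$.
\end{proof}

\section{UPPER BOUND}\label{sec:upper}

Our tester is Algorithm~\ref{alg}. Every member of $[\cG]$ passes all family tests. To prove the converse, we assume in Lemmas~\ref{lm:family} and~\ref{lm:peel} that $\cH$ passes all family tests.

\begin{algorithm}[ht]
\caption{Testing by Families.}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $\cG$, $\cE(\cG)$, and an oracle for $I_\cH$.
\For{each node $z$, each $K\subseteq S_z$, and each pair $\{u,v\}$ of distinct nodes}
\State $C\gets(P_z\cup K)\setminus\{u,v\}$.
\State \textbf{if} $I_\cH(u,v\mid C)\neq I_\cG(u,v\mid C)$ \textbf{then return} False.
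\EndFor
\State \textbf{return} True.
\end{algorithmic}
\end{algorithm}

\subsection{Family Tests Imply Containment of Families}

\begin{lemma}\label{lm:family}
The following statements hold.
\begin{enumerate}
\item[(a)] $\skel(\cH)\subseteq\skel(\cG)$.
\item[(b)] If $a\to v\from b$ in $\cH$, with $a,b$ distinct and non-adjacent in $\cG$, then $a\to v\from b$ in $\cG$.
\item[(c)] For every node $v$, there is $z\in\fa_\cH(v)$ with $\fa_\cH(v)\subseteq\fa_\cG(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a topological order of $\cG$. Let $a,b$ be non-adjacent in $\cG$, with $a$ before $b$. By \eqref{eq:local} and the family test with $F=\fa_\cG(b)$, we have $a\ci b\mid_\cH\pa_\cG(b)$. So $a,b$ are non-adjacent in $\cH$, which proves (a).

If in addition $a\to v\from b$ in $\cH$, then the same d-separation forces $v\notin\pa_\cG(b)$. By (a), $v$ is adjacent to both $a$ and $b$ in $\cG$. Hence it comes after $b$ and is a child of both, which proves (b).

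For (c), let $z$ be the last node of $\fa_\cH(v)$ in the order. Suppose another node $a\in\fa_\cH(v)$ is non-adjacent to $z$ in $\cG$. By (a), neither $a$ nor $z$ is $v$. Then (b) gives $z\to v$ in $\cG$, contrary to the choice of $z$. So all other nodes of $\fa_\cH(v)$ are parents of $z$ in $\cG$.
\end{proof}

\subsection{Family Tests Imply $\cH\in[\cG]$}

For the analysis only, label the nodes so that $1,\dots,n$ is a topological order of $\cH$. Say that a DAG \emph{matches $\cH$ above $v$} if its directed edges with at least one endpoint greater than $v$ are exactly those of $\cH$.

\begin{lemma}\label{lm:peel}
Let $v\in[n]$. If some $\cD\in[\cG]$ matches $\cH$ above $v$, then some $\cD'\in[\cG]$ matches $\cH$ above $v-1$.
\end{lemma}

\begin{proof}
Take $z$ from Lemma~\ref{lm:family}(c), and let
\[
F=\fa_\cH(v)\cup P_z.
\]
Then $P_z\subseteq F\subseteq\fa_\cG(z)$, so $F$ is one of the sets in Definition~\ref{def:test}. Since $\cD$ matches $\cH$ above $v$, the set $[v]$ is ancestral in $\cD$. As $z\leq v$ and $P_z\subseteq\pa_\cD(z)$, we get $F\subseteq[v]$.

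Consider any $u<v$ with $u\notin\pa_\cH(v)$. By \eqref{eq:local}, the set $F\setminus\{u,v\}$ d-separates $u$ and $v$ in $\cH$. By the family test, it does so in $\cG$, and hence in $\cD$. This set contains $\pa_\cH(v)$, so
\begin{equation}\label{eq:key}
\text{in $\cD$, the nodes $u$ and $v$ are non-adjacent and have no common child in $\pa_\cH(v)$.}
\end{equation}
Together with Lemma~\ref{lm:family}(a), this shows that the neighbors of $v$ in $\cD$ that are smaller than $v$ are exactly the nodes of $\pa_\cH(v)$.

Obtain $\cD'$ from $\cD$ by directing all edges between $\pa_\cH(v)$ and $v$ into $v$. Then $\cD'$ has the skeleton of $\cD$ and matches $\cH$ above $v-1$. It is acyclic, because it agrees with $\cD$ on $[v-1]$ and each of its other edges points to the larger endpoint. It remains to compare v-structures. Only those that contain a reversed edge can differ.
\begin{itemize}
\item A v-structure that is lost has the form $v\to c\from u$ in $\cD$, with $c\in\pa_\cH(v)$. Here $u<v$ because $[v]$ is ancestral, and $u\notin\pa_\cH(v)$ because $u$ is non-adjacent to $v$. This contradicts \eqref{eq:key}.
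\item A v-structure that is gained has the form $a\to v\from b$ in $\cD'$, with $a,b\in\pa_\cH(v)$. By Lemma~\ref{lm:family}(b), it is a v-structure of $\cG$, so it was already present in $\cD$.
\end{itemize}
No v-structure is lost or gained, and therefore $\cD'\in[\cG]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\cH\in[\cG]$, then Algorithm~\ref{alg} returns True. Conversely, suppose it returns True. The DAG $\cG$ vacuously matches $\cH$ above $n$. Applying Lemma~\ref{lm:peel} for $v=n,\dots,1$ gives a member of $[\cG]$ that matches $\cH$ above $0$. This member is $\cH$ itself.

By Lemma~\ref{lm:block}, the number of tests is at most $\binom n2\sum_z2^{|S_z|}\leq n^32^{s-1}$. The subsets $K$ can be listed with a binary counter. By Lemma~\ref{lm:walk}, computing $I_\cG(u,v\mid C)$ is a reachability problem whose states are a node and the direction of the edge by which it was entered. So each test takes polynomial time.
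\end{proof}

\section{DISCUSSION}\label{sec:discuss}

We have reproved both bounds of \citet{zhang2024} for arbitrary MECs. The correctness of the tester uses only \eqref{eq:local} and the Verma--Pearl theorem. Lemma~\ref{lm:block} enters the upper bound only to count the tests.

Our list of tests differs from theirs, although it obeys their bound of order $n^32^s$. In particular, we may query two non-adjacent nodes given a common child, which is the source of the second half of \eqref{eq:key}. With these tests we never need a DAG whose model lies between those of $\cH$ and $\cG$. Accordingly, we have bypassed Meek's conjecture and have not reproved it, nor have we given a new analysis of their particular list. It would be interesting to know whether a similar induction gives testers for graphs with latent variables.

\appendix
\section{OMITTED PROOFS OF PRELIMINARIES}\label{app}

Both lemmas are known. We include proofs to keep the paper self-contained.

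\subsection{Proof of Lemma~\ref{lm:walk}}

Given an active path, insert at each collider outside $C$ a round trip along a shortest directed path to $C$. The result is an open walk.

Conversely, an open walk has its non-colliders outside $C$, and each of its colliders has a descendant in $C$. Take a shortest walk from $A$ to $B$ with these two properties. Suppose a node $x$ occurs twice, and cut out the segment between the two occurrences. If the merged occurrence is a non-collider, then so was one of the original two, and $x\notin C$. If it is a collider, follow the removed segment from its start for as long as the edges point forward. By acyclicity we stop before its end, at a collider of the original walk. This collider is a descendant of $x$, so $x$ has a descendant in $C$. In both cases the shorter walk keeps the two properties, a contradiction. The shortest walk is therefore an active path. \qed

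\subsection{Proof of Lemma~\ref{lm:block}}

Write $P=P_z$, $S=S_z$ and $W=\an_\cG(z)$. Among the members of $[\cG]$ in which $W$ is ancestral, choose $\cD$ so that $U=\an_\cD(z)\subseteq W$ is as small as possible.

We claim that $\pa_\cD(z)=P$. Otherwise, some edge $x\to z$ of $\cD$ is reversed in some $\cD_1\in[\cG]$. Form $\cD_2$ by orienting the edges inside $U$ as in $\cD_1$ and all others as in $\cD$. Both $U$ and $W$ remain ancestral, and so $\cD_2$ is acyclic. Nodes outside $U$ keep their parents. In both $\cD$ and $\cD_2$, a v-structure with its collider in $U$ lies inside $U$, where $\cD$ and $\cD_1$ have the same v-structures. Thus $\cD_2\in[\cG]$. But $\an_{\cD_2}(z)\subseteq U\setminus\{x\}$, contrary to the choice of $\cD$.

Now let $x\in S\setminus\{z\}$. We have $x\to z$ in $\cG$ and, by the claim, $z\to x$ in $\cD$. So this edge lies in no v-structure of either graph. In $\cG$, this means that $x$ is adjacent to every other node of $P\cup S$. Hence $S$ is a clique, and for $p\in P$ the edges $p\to z\to x$ force $p\to x$ in $\cD$. In $\cD$, it means that every parent $q\neq z$ of $x$ is adjacent to $z$. Such a $q$ lies in $W$, since $x\in W$ and $W$ is ancestral, so $q\in\pa_\cG(z)\subseteq P\cup S$. This proves (a).

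For (b), reorient $S$ along a linear order. A directed cycle would have to leave $S$ at some node $x$ and first return to $S$ from some $p\in P$. Since $p\to x$, this would give a directed cycle in $\cD$. So the new graph is acyclic. Before and after the change, the parents of nodes in $S$ lie in $P\cup S$, and each node of $S$ is adjacent to all other nodes of $P\cup S$. Thus no edge inside $S$ lies in a v-structure of either graph, and the new graph is in $[\cG]$.

By (b), each $S_z$ is an undirected clique. Conversely, an undirected clique is contained in $S_z$, where $z$ is its last node in a topological order of $\cG$. Hence $s=\max_z|S_z|$. \qed

\end{document}
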